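# A feasible semi-smooth Newton method for smooth monotone complementarity problems with $\tilde O(\varepsilon^{-2/3})$ linear systems, and a nearly matching deterministic lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a feasible semi-smooth Newton method for nonlinear complementarity problems that solves at most two linear systems per iteration and requires no problem constants. For continuously differentiable functions, its accumulation points are stationary, and it converges superlinearly if one of them is a BD-regular solution. For solvable monotone problems with a locally Lipschitz Jacobian, it reduces the maximum norm of the natural residual to $\varepsilon$ in $\tilde O(\varepsilon^{-2/3})$ iterations. Apart from logarithms, the bound depends only on the $\ell_1$-norm of a solution and on entrywise bounds and Lipschitz constants for the Jacobian. In high dimension the exponent $2/3$ cannot be lowered, even for linear problems, by any deterministic method that accesses the Jacobian through products and diagonally reweighted linear systems.

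**MSC:** 90C33; 90C60

**Keywords:** complementarity problems; semi-smooth Newton method; global convergence; iteration complexity; superlinear convergence

## 1 Introduction

We study the nonlinear complementarity problem (NCP)
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0,\tag{1}$$
with $F:\mathbb R^n\to\mathbb R^n$ continuously differentiable. Let $\phi(a,b)=\sqrt{a^2+b^2}-a-b$, $\Phi_i(x)=\phi(x_i,F_i(x))$ and $\Psi=\frac12\|\Phi\|^2$. The solutions of (1) are the points with objective value zero in
$$\min\ \Psi(x)\quad\text{s.t.}\quad x\in\mathbb R^n_+.\tag{2}$$
Accuracy is measured by the natural residual $r(x)=\max_i|\min\{x_i,F_i(x)\}|$.

Sun, Womersley and Qi [1] gave a Newton method that keeps its iterates feasible. Its accumulation points are stationary for (2), and it converges superlinearly under BD-regularity. Ma, Chen and Pan [2] changed its line search and stated that every accumulation point solves (2). That statement needs a further hypothesis. For $F(x)=x^2-x-1$ we have $\Phi(0)=2$ and $\Phi'(0)=1$. Both projected directions of [2] therefore vanish at $0$, and the method never leaves this point, although $(1+\sqrt5)/2$ solves (1). Neither paper bounds the work needed to reach a given accuracy.

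Several such bounds are known for other methods, mostly for monotone $F$.

- Ueda and Yamashita [3] proved $O(\varepsilon^{-2})$ stationarity bounds for a Levenberg–Marquardt method. Mirror-prox [4] reduces a gap function to $\varepsilon$ in $O(\varepsilon^{-1})$ steps.
- The Newton proximal extragradient method [5] needs about $\varepsilon^{-2/3}$ Jacobians, and recent methods [6–8] need about $\varepsilon^{-2/5}$. On the orthant, each of their steps requires solving a constrained subproblem, such as a linear complementarity problem.
- Interior point methods [9], including the proximal ones of [10, 11], solve only linear systems, but their bounds grow polynomially with $n$.
- For bilinear games, Karmarkar, O'Carroll and Sidford [12] attain $\tilde O(\varepsilon^{-2/3})$ matrix–vector products. This matches a lower bound of Kornowski and Shamir [13], which does not cover linear solves.

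We give a feasible method that retains stationarity of accumulation points and superlinear convergence (Theorems 1(a) and 2). For solvable monotone problems with a locally Lipschitz Jacobian, it reaches $r(x_k)\le\varepsilon$ with
$$\tilde O\Big(\big((LR+HR^2)/\varepsilon\big)^{2/3}\Big)$$
linear systems (Theorem 1(b)). Here $R\ge1$ bounds the $\ell_1$-norm of a solution, $L\ge1$ bounds the entries of $F'$, and $H$ is their Lipschitz constant in the $\ell_1$-norm. The notation $\tilde O$ hides logarithmic factors, and $n$ appears only in those. No regularity, strict feasibility or boundedness of the solution set is assumed. To our knowledge, this is the first bound below $\varepsilon^{-1}$ for smooth monotone NCPs that counts linear systems and is polylogarithmic in $n$.

Theorem 3 shows that the exponent is optimal, in high dimension, for a class of deterministic methods that includes semi-smooth Newton, smoothing, Levenberg–Marquardt and interior point iterations. When $n$ is small relative to $1/\varepsilon$, the interior point bounds remain better than ours.

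Several ingredients come from earlier work. The inexact Bregman extragradient step is due to Solodov and Svaiter [14], and the large-step principle to Monteiro and Svaiter [5]. Alternating continuation steps with extragradient steps appears in [10, 11, 15]. Truncated entropy combined with a large-movement condition is used for matrix games in [12]. The lower bound uses a resisting oracle in the manner of [16].

Section 2 collects auxiliary results and states the method. Section 3 analyzes its convergence, Section 4 proves the lower bound, and Section 5 concludes.

## 2 The algorithm and preliminaries

Products, quotients, powers, logarithms and inequalities of vectors are componentwise. We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for the projection onto $\mathbb R^n_+$, $\mathbf 1$ for the vector of ones, and $c=\mathbf 1/n$. For $x\ge0$ and $y>0$, put
$$D(x,y)=\sum_i\Big(x_i\log\frac{x_i}{y_i}-x_i+y_i\Big)\ge0,\qquad \|h\|_y=\Big(\sum_iy_ih_i^2\Big)^{1/2}.$$
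The map $\Phi$ is *BD-regular* at $x$ if all matrices in its B-subdifferential $\partial_B\Phi(x)$ are nonsingular. The following facts are standard; see [17] for (a) and [18, 19] for (b) and (c).

**Lemma 1**

(a) *$(2-\sqrt2)|\min\{a,b\}|\le|\phi(a,b)|\le(2+\sqrt2)|\min\{a,b\}|$.*

(b) *$\Psi$ is continuously differentiable. Each $V\in\partial_B\Phi(x)$ has the form $D_a+D_bF'(x)$, where $D_a,D_b$ are nonpositive diagonal matrices with nonsingular sum, and $\nabla\Psi(x)=V^T\Phi(x)$.*

(c) *Let $\Phi$ be BD-regular at a solution $\bar x$. There is $\kappa>0$ such that, for $x$ near $\bar x$, we have $\|\Phi(x)\|\ge\kappa\|x-\bar x\|$, every $V\in\partial_B\Phi(x)$ is nonsingular, and*
$$\|x-V^{-1}\Phi(x)-\bar x\|=o(\|x-\bar x\|).$$
*The right side is $O(\|x-\bar x\|^2)$ if $F'$ is Lipschitz near $\bar x$.*

**Lemma 2** *Let $x\ge0$, $y,u>0$ and $\psi(t)=t-1+e^{-t}$.*

(a) *$(y-x)^T\log(y/u)=D(x,y)+D(y,u)-D(x,u)$.*

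(b) *For $h\in\mathbb R^n$,*
$$D(x,ye^h)=D(x,y)-x^Th+\sum_iy_i(e^{h_i}-1),$$
*and this expression is nonnegative and convex in $h$.*

(c) *$\|x\|_1\le D(x,y)+2\|y\|_1$ and $\|y\|_1\le2D(x,y)+2\|x\|_1$.*

(d) *$D(y,u)=\sum_iy_i\psi(\log(y_i/u_i))$. Moreover, $0\le\psi(t)\le t^2$ for $t\ge-1$, and $t^2\le2\Lambda\psi(t)$ whenever $t\le\Lambda$ and $\Lambda\ge2$.*

*Proof* The identities follow by expansion. For (c), take $h=\mathbf 1$ and $h=-(\log2)\mathbf 1$ in (b). The upper bound on $\psi$ follows from Taylor's formula. Finally, $\psi(t)\ge t^2/2$ for $t\le0$. For $t\ge0$, the function $(2+t)\psi(t)-t^2$ vanishes at $0$ and has derivative $1-(1+t)e^{-t}\ge0$. $\square$

The method uses an auxiliary iteration that supplies trial points. For parameters $0<\eta\le1\le\Gamma$, define
$$G(y)=F(y)+\eta\log(ny),\qquad \omega=\frac{\eta^2}{n\Gamma^2},\qquad \sigma(\lambda)=\frac1{\lambda\Gamma}.$$
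A *state* $(u,y,\lambda)$ consists of an anchor $u>0$, a point $y>0$ and a number $\lambda>0$. Its residual is
$$\rho(u,y,\lambda)=\log(y/u)+\lambda G(y).$$
The state is *admissible* if
$$\|\rho\|_\infty\le\tfrac14\qquad\text{and}\qquad\|\rho\|_y\le\sigma(\lambda).\tag{3}$$

**Algorithm 1** (Entropic Newton iteration)

**Step 1.** Set $\eta=\Gamma=1$.

**Step 2.** Start a *run* with $u=y=c$ and $\lambda=\lambda_0:=1/\big(4\Gamma(1+\|F(c)\|_\infty)\big)$.

**Step 3.** If $D(y,u)\ge8\sigma(\lambda)^2$, make an *anchor step*:
$$\lambda_+=\lambda/2,\qquad \tilde u=ue^{-\lambda G(y)/2},\qquad u_+=\max\{\tilde u,\omega\mathbf 1\},\qquad \tilde y=y\,(u_+/\tilde u)^{1/(1+\lambda_+\eta)}.$$
Otherwise make a *continuation step*: with $\Lambda=\max\{2,\max_i\log(y_i/u_i)\}$, set
$$\lambda_+=\Big(1+\frac1{8\Lambda}\Big)\lambda,\qquad u_+=u,\qquad\tilde y=y.$$

**Step 4.** Solve
$$\big[(1+\lambda_+\eta)I+\lambda_+F'(\tilde y)\operatorname{diag}(\tilde y)\big]h=-\rho(u_+,\tilde y,\lambda_+),\tag{4}$$
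taking $h=0$ if the matrix is singular. Output $y_+=\tilde ye^h$.

**Step 5.** If $(u_+,y_+,\lambda_+)$ is not admissible, the run *fails*: double $\Gamma$ and go to Step 2. If it is admissible and $\lambda_+\ge1/\eta$, the run *succeeds*: halve $\eta$ and go to Step 2. Otherwise replace $(u,y,\lambda)$ by $(u_+,y_+,\lambda_+)$ and go to Step 3.

One execution of Steps 3–5 is called a *pass*. The initial state of a run is admissible. Hence every pass begins at an admissible state with $\lambda<1/\eta$ and $u\ge\omega\mathbf 1$.

**Algorithm 2** (A feasible semi-smooth Newton method)

**Step 1.** Choose $x_0\in\mathbb R^n_+$. Set $\delta_0=r(x_0)$, $\alpha_0=1$, $k=0$, and initialize Algorithm 1.

**Step 2.** Stop if $r(x_k)=0$. Choose $V_k\in\partial_B\Phi(x_k)$. If $V_k$ is nonsingular and $\hat x=\Pi(x_k-V_k^{-1}\Phi(x_k))$ satisfies $r(\hat x)\le\delta_k/2$, go to Step 5.

**Step 3.** Perform the next pass of Algorithm 1 and let $\hat x$ be its output. If $r(\hat x)\le\delta_k/2$, go to Step 5.

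**Step 4.** Let $\hat x=\Pi(x_k-\alpha_k\nabla\Psi(x_k))$. If
$$\Psi(\hat x)\le\Psi(x_k)+\tfrac12\nabla\Psi(x_k)^T(\hat x-x_k),\tag{5}$$
set $x_{k+1}=\hat x$ and $\alpha_{k+1}=\min\{1,2\alpha_k\}$. Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\alpha_k/2$. Set $\delta_{k+1}=\delta_k$ and go to Step 6.

**Step 5.** Set $x_{k+1}=\hat x$, $\delta_{k+1}=r(\hat x)$ and $\alpha_{k+1}=\alpha_k$.

**Step 6.** Increase $k$ by one and return to Step 2.

**Remark 1** An iteration solves at most two linear systems and evaluates $F$ and $F'$ a bounded number of times, always in $\mathbb R^n_+$. The number $\delta_k$ equals $r(x_j)$ for some $j\le k$, and $\Psi$ does not increase from iteration $j$ to iteration $k$. Lemma 1(a) therefore gives
$$r(x_k)\le6\sqrt n\,\delta_k.\tag{6}$$

## 3 The convergence analysis of the algorithm

The global rate rests on two assumptions.

**(A1)** $F$ is monotone on $\mathbb R^n_+$, and (1) has a solution $x^*$.

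Put
$$R=\max\{1,\|x^*\|_1\},\qquad P=R(1+\log(nR)),\qquad B=60P,\qquad\Omega=\{x\ge0:\|x\|_1\le B\}.$$

**(A2)** There are $L\ge1$ and $H\ge0$ such that, for all $i,j$ and all $x,x'\in\Omega$,
$$|\partial_jF_i(x)|\le L,\qquad|\partial_jF_i(x)-\partial_jF_i(x')|\le H\|x-x'\|_1.$$

Assumption (A2) holds whenever $F'$ is locally Lipschitz. We write $K=L+2HB$ and $\Gamma_*=8K\sqrt B$.

The next three lemmas concern a single run. In them we abbreviate
$$a=\log(y/u),\qquad\rho=\rho(u,y,\lambda),\qquad\sigma=\sigma(\lambda),\qquad g=\lambda G(y)=\rho-a.$$

**Lemma 3** *Under (A1), there is $z>0$ with $G(z)=0$, $D(z,c)\le P$ and $\|z\|_1\le3P$.*

*Proof* Let $T(v)=-F(ce^v)/\eta$. Suppose that $v=tT(v)$ with $t\in(0,1]$, and put $y=ce^v$. Monotonicity gives
$$F(y)^T(y-x^*)\ge F(x^*)^T(y-x^*)\ge0,$$
so $v^T(y-x^*)\le0$. By Lemma 2(a),
$$D(y,c)\le D(x^*,c)\le R\log(nR)+1\le P.$$
Lemma 2(c) then gives $\|y\|_1\le3P$. Since $F$ is bounded on $\Omega$, all such $v$ lie in a bounded set. By Schaefer's fixed point theorem, $T$ has a fixed point $v$, and $z=ce^v$ has the stated properties. $\square$

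**Lemma 4** *Under (A1), an anchor step satisfies*
$$D(z,u_+)\le\Big(1-\frac{\lambda\eta}6\Big)D(z,u)-\sigma^2.\tag{7}$$
*Every admissible state reached in the run satisfies $\|u\|_1\le8P$ and $\|y\|_1\le19P$.*

*Proof* Monotonicity and $G(z)=0$ give
$$g^T(y-z)\ge\lambda\eta\,(y-z)^T\log(y/z)\ge\lambda\eta D(z,y).\tag{8}$$
Put $E=D(z,u)$, $\tilde E=D(z,\tilde u)$ and $\tau=\lambda\eta/2\le\frac12$. Two applications of Lemma 2(b) yield
$$\tilde E-E=\tfrac12g^T(z-y)+D(y,\tilde u)-D(y,u).$$
Since $\log(y/\tilde u)=(a+\rho)/2$, convexity of $\psi$, Lemma 2(d) and (3) give $D(y,\tilde u)\le\frac12D(y,u)+\frac12\sigma^2$. Using (8) and $D(y,u)\ge8\sigma^2$, we obtain
$$\tilde E\le E-\tau D(z,y)-\tfrac72\sigma^2.\tag{9}$$

Next we bound $D(z,y)$ from below. The vector $\tilde u$ is the geometric mean of $u$ and $ye^{-\rho}$, so $\tilde E\le\frac12E+\frac12D(z,ye^{-\rho})$. Apply Lemma 2(b) with $h=-\rho$ and $h=\rho$, add, and use $D(z,ye^{\rho})\ge0$. This gives
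$$D(z,ye^{-\rho})\le2D(z,y)+\sum_iy_i(e^{\rho_i}+e^{-\rho_i}-2)\le2D(z,y)+2\sigma^2.$$
Hence $D(z,y)\ge\tilde E-\frac12E-\sigma^2$. Substituting in (9), we get $(1+\tau)\tilde E\le(1+\tau/2)E-3\sigma^2$, and so
$$\tilde E\le(1-\tau/3)E-2\sigma^2.$$
Raising $\tilde u$ to $u_+$ increases $D(z,\cdot)$ by at most $n\omega=\eta^2/\Gamma^2\le\sigma^2$. This proves (7).

It follows that $E\le D(z,c)\le P$ throughout the run, and Lemma 2(c) gives $\|u\|_1\le8P$. At an admissible state, Lemma 2(a) and (8) imply
$$D(z,y)\le E+a^T(y-z)\le E+\rho^T(y-z)\le E+\tfrac14(\|y\|_1+\|z\|_1).$$
Combining this with $\|y\|_1\le2D(z,y)+2\|z\|_1$ gives $\|y\|_1\le4E+5\|z\|_1\le19P$. $\square$

The next lemma shows that one linear system restores admissibility, with a threshold for $\Gamma$ that does not depend on $\eta$.

**Lemma 5** *Under (A1) and (A2), a run with $\Gamma\ge\Gamma_*$ does not fail.*

*Proof* Let $\tilde\rho=\rho(u_+,\tilde y,\lambda_+)$ and $\sigma_+=\sigma(\lambda_+)$. We first show that
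$$\|\tilde y\|_1\le21P,\qquad\tilde\rho\ge-\tfrac12\mathbf 1,\qquad\|\tilde\rho\|_{\tilde y}\le\min\{2\sigma_+,\sqrt B\}.\tag{10}$$

*Continuation step.* Here $\tilde y=y$. With $\theta=1/(8\Lambda)\le1/16$ we have $\tilde\rho=(1+\theta)\rho-\theta a$, so
$$\tilde\rho_i\ge-\tfrac{17}{64}-\tfrac18\ge-\tfrac12.$$
Lemma 2(d) gives $\|a\|_y^2\le2\Lambda D(y,u)\le16\Lambda\sigma^2$. Thus
$$\|\tilde\rho\|_y\le\big(\tfrac{17}{16}+\tfrac12\big)\sigma\le2\sigma_+.$$
Also, $y_ia_i^2\le\Lambda^2y_i$ if $a_i\ge0$, and $y_ia_i^2=u_ia_i^2e^{a_i}\le u_i$ if $a_i<0$. Hence
$$\|\tilde\rho\|_y\le\tfrac12\sqrt{19P}+\tfrac18\sqrt{27P}\le\sqrt B.$$

*Anchor step.* If $\tilde y_i\ne y_i$, then $\tilde u_i<\omega\le u_i$. In that case $g_i>0$, so $a_i<\rho_i$ and $y_i/\tilde u_i=e^{(a_i+\rho_i)/2}\le2$. Therefore
$$y_i\le\tilde y_i\le y_i\omega/\tilde u_i\le2\omega.$$
It follows that $\|\tilde y-y\|_1\le2n\omega\le2$ and $\|\tilde y\|_1\le21P$.

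We have $\rho(\tilde u,y,\lambda_+)=\rho$, and the definition of $\tilde y$ gives $\tilde\rho=\rho+\lambda_+(F(\tilde y)-F(y))$. Since $\eta/\Gamma\le\min\{1,\sigma\}$,
$$\|\tilde\rho-\rho\|_\infty\le\lambda Ln\omega\le\frac{L\eta}{\Gamma^2}\le\frac{\min\{1,\sigma\}}{8\sqrt B}.$$
Thus $\|\tilde\rho\|_\infty\le\frac12$, which also gives $\|\tilde\rho\|_{\tilde y}\le\sqrt B$. Finally, $\|\rho\|_{\tilde y}^2\le\sigma^2+n\omega/8\le\frac98\sigma^2$, so $\|\tilde\rho\|_{\tilde y}\le2\sigma=\sigma_+$. This proves (10).

*Newton step.* Let $J=F'(\tilde y)$ and $d=\tilde yh$. Equation (4) reads
$$(1+\lambda_+\eta)h+\lambda_+Jd=-\tilde\rho.$$
Monotonicity gives $d^TJd\ge0$. Taking the inner product with $d$ shows that the system is nonsingular and that $\|h\|_{\tilde y}\le\|\tilde\rho\|_{\tilde y}$. Since $\|d\|_1\le\sqrt B\|h\|_{\tilde y}$, we obtain
$$\lambda_+\|Jd\|_\infty\le2L\sqrt B/\Gamma\le\tfrac14.$$
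Together with (10), this gives $h\le\mathbf 1$. No lower bound on $h$ is needed.

For $t\le1$ we have $0\le e^t-1-t\le t^2$ and $|e^t-1|\le2|t|$. Therefore $\|y_+\|_1\le21eP\le B$ and
$$\|y_+-\tilde y-d\|_1\le\|h\|_{\tilde y}^2,\qquad\|y_+-\tilde y\|_1\le2\sqrt B\|h\|_{\tilde y}.$$
The new residual is $\rho_+=\lambda_+(F(y_+)-F(\tilde y)-Jd)$, so (A2) yields
$$\|\rho_+\|_\infty\le\lambda_+\Big(L\|y_+-\tilde y-d\|_1+\frac H2\|y_+-\tilde y\|_1^2\Big)\le\lambda_+K\|h\|_{\tilde y}^2.$$
By (10), $\|h\|_{\tilde y}^2$ is at most both $2\sigma_+\sqrt B$ and $4\sigma_+^2$. Consequently,
$$\|\rho_+\|_\infty\le\frac{2K\sqrt B}\Gamma\le\frac14,\qquad\|\rho_+\|_{y_+}\le\sqrt B\|\rho_+\|_\infty\le\frac{4K\sqrt B}\Gamma\,\sigma_+\le\sigma_+.$$
The new state is therefore admissible. $\square$

**Proposition 1** *Assume (A1), and put $\Lambda_*=\log(nB\Gamma^2/\eta^2)$ and $N_*=P^{1/3}(12\Gamma/\eta)^{2/3}$. A run has at most*
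$$N_*+16\Lambda_*\Big(N_*+\log\frac2{\eta\lambda_0}\Big)$$
*passes. If it succeeds, its last output $y$ satisfies $r(y)\le3\eta\Lambda_*$.*

*Proof* Consider an anchor step that changes $E=D(z,u)$ to $E_+$. By (7) and the arithmetic–geometric mean inequality,
$$E-E_+\ge\frac{\lambda\eta E}{12}+\frac{\lambda\eta E}{12}+\frac1{(\lambda\Gamma)^2}\ge3\Big(\frac{\eta E}{12\Gamma}\Big)^{2/3}.$$
Concavity of the cube root gives $E_+^{1/3}\le E^{1/3}-(\eta/(12\Gamma))^{2/3}$. Initially $E\le P$, so there are at most $N_*$ anchor steps.

At admissible states, $a_i\le\log(B/\omega)=\Lambda_*$, and $\Lambda_*>4$. Each continuation step therefore increases $\log\lambda$ by at least $1/(16\Lambda_*)$. Each anchor step decreases it by $\log2$, and $\lambda$ never exceeds $2/\eta$. The bound on the number of passes follows.

At the last state of a successful run we have $1/\lambda\le\eta$ and
$$F(y)=(\rho-a)/\lambda-\eta\log(ny).$$
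Since $a_i\le\Lambda_*$ and $\log(ny_i)\le\Lambda_*$, every component satisfies $F_i(y)\ge-3\eta\Lambda_*$. If $y_i\ge\eta$, then $-a_i\le\log(B/\eta)\le\Lambda_*$ and $-\log(ny_i)\le\Lambda_*$, so $F_i(y)\le3\eta\Lambda_*$. Otherwise $0<y_i<\eta$. In both cases $|\min\{y_i,F_i(y)\}|\le3\eta\Lambda_*$. $\square$

We now state the main result. If Algorithm 2 stops, it has found a solution, so statements about limits refer to an infinite sequence.

**Theorem 1** *Let $F$ be continuously differentiable and let $\{x_k\}$ be generated by Algorithm 2.*

(a) *Every accumulation point of $\{x_k\}$ is a stationary point of (2).*

(b) *Assume (A1) and (A2). For $\varepsilon\in(0,1]$, put*
$$\ell=\log\frac{nBK\,(1+r(x_0)+\|F(c)\|_\infty)}{\varepsilon}.$$
*Then $r(x_k)\le\varepsilon$ for some*
$$k\le C\left[\ell^{5/3}\Big(\frac{LB+2HB^2}{\varepsilon}\Big)^{2/3}+\ell^3\right],\tag{11}$$
*where $C$ is an absolute constant. Moreover, $r(x_k)\to0$, so every accumulation point solves (1).*

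*Proof* (a) If Step 5 of Algorithm 2 is executed infinitely often, then $\delta_k\to0$. By (6), all accumulation points are then solutions, and hence stationary.

Otherwise all late iterations use Step 4, and we consider only those. Suppose that an accumulation point $\bar x$ is not stationary. There are a ball $\mathcal N$ centered at $\bar x$ and a number $\gamma>0$ such that
$$\|\Pi(x-\nabla\Psi(x))-x\|\ge\gamma\qquad\text{on }\mathcal N\cap\mathbb R^n_+.$$
For such $x$ and $\alpha\in(0,1]$, the step $s=\Pi(x-\alpha\nabla\Psi(x))-x=-\min\{x,\alpha\nabla\Psi(x)\}$ satisfies
$$\alpha\gamma\le\|s\|\le\alpha\|\nabla\Psi(x)\|,\qquad\nabla\Psi(x)^Ts\le-\|s\|^2/\alpha\le-\gamma\|s\|.$$
By uniform continuity of $\nabla\Psi$ on bounded sets, there is $\bar\alpha>0$ such that (5) holds whenever $x_k\in\mathcal N$ and $\alpha_k\le\bar\alpha$. Also,
$$\Psi(x_k)-\Psi(x_{k+1})\ge\tfrac\gamma2\|x_{k+1}-x_k\|\qquad\text{if }x_k\in\mathcal N.$$
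The steps that start in $\mathcal N$ thus have finite total length. Since the sequence returns arbitrarily close to $\bar x$, it eventually stays in $\mathcal N$. Then $\alpha_k$ is bounded away from zero, and (5) holds infinitely often. Each such step has length at least $\gamma\alpha_k$, which contradicts the finiteness of the total length.

(b) By Lemma 5, $\Gamma<2\Gamma_*$ in all runs. Let $\eta_*$ be the largest number $2^{-j}$ not exceeding $\varepsilon/(48\ell)$. Since $\ell>4$, every run with $\eta\ge\eta_*$ has
$$\Lambda_*\le\log\frac{256\,nB^2K^2}{\eta_*^2}\le2\ell+\log256+2\log(96\ell)\le8\ell,$$
and also $\log(2/(\eta\lambda_0))=O(\ell)$. By Proposition 1 all runs are finite. Only finitely many fail, so some run with $\eta=\eta_*$ succeeds. Its last output satisfies $r(y)\le24\ell\eta_*\le\varepsilon/2$.

The ratio $\Gamma/\eta$ doubles from each run to the next, and up to this point it is at most $2\Gamma_*/\eta_*$. There are thus $O(\ell)$ runs, and their numbers $N_*$ form a geometric sequence. By Proposition 1, the total number of passes is
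$$O\big(\ell P^{1/3}(\Gamma_*/\eta_*)^{2/3}+\ell^3\big)=O\big(\ell^{5/3}(BK/\varepsilon)^{2/3}+\ell^3\big).$$

While $\delta_k>\varepsilon$, Step 5 of Algorithm 2 is executed at most $1+\log_2(r(x_0)/\varepsilon)=O(\ell)$ times. Every other iteration performs a pass. If $\delta_k>\varepsilon$ still holds when the above point $y$ is output, then $y$ is accepted. Hence $\delta_k\le\varepsilon$ within the bound (11), and $\delta_k$ is the residual of an iterate. Since $\varepsilon$ is arbitrary, $\delta_k\to0$, and (6) gives $r(x_k)\to0$. $\square$

The next theorem shows that the global rate costs nothing locally.

**Theorem 2** *Let $\Phi$ be BD-regular at a solution $\bar x$ of (1). Suppose that $\bar x$ is an accumulation point of $\{x_k\}$, or that (A1) and (A2) hold. Then $x_k\to\bar x$ Q-superlinearly, and eventually each iteration solves only one linear system. The rate is Q-quadratic if $F'$ is Lipschitz near $\bar x$.*

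*Proof* For $x_k$ near $\bar x$, let $\hat x$ be the point of Step 2. By Lemma 1(c) and nonexpansiveness of $\Pi$, we have $\|\hat x-\bar x\|=o(\|x_k-\bar x\|)$. Since $r$ is locally Lipschitz, Lemma 1(a) and (c) give $r(\hat x)=o(r(x_k))$. By (6), $r(\hat x)\le\delta_k/2$ once $x_k$ is close enough to $\bar x$.

Thus, if $\bar x$ is an accumulation point, the iterates enter a ball in which Step 2 is always accepted and at least halves the distance to $\bar x$. The stated rates follow from Lemma 1(c).

It remains to show that $x_k\to\bar x$ under (A1) and (A2). Put $r_k=r(x_k)$, which tends to $0$ by Theorem 1, and $f_k=\|\max\{F(x_k),0\}\|_1$. Then $F(x_k)\ge-r_k\mathbf 1$ and $x_k^TF(x_k)\le r_k(\|x_k\|_1+f_k)$. For $v\ge0$, monotonicity gives
$$F(v)^T(v-x_k)\ge v^TF(x_k)-r_k(\|x_k\|_1+f_k).$$
Taking $v=\mathbf 1$ shows that $f_k=O(1+\|x_k\|_1)$. Hence, for every fixed $v\ge0$,
$$F(v)^T(v-x_k)\ge-o(1+\|x_k\|_1).$$
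We also have $F(v)^T(v-\bar x)\ge0$.

Suppose that $\|x_k-\bar x\|_1\ge\beta>0$ along a subsequence. By Lemma 1(c), we may take $\beta$ so small that no other solution lies within $\ell_1$-distance $\beta$ of $\bar x$. Let $w$ be an accumulation point of $\bar x+\beta(x_k-\bar x)/\|x_k-\bar x\|_1$ along this subsequence. Convex combinations of the last two inequalities give $F(v)^T(v-w)\ge0$ for all $v\ge0$. By Minty's lemma, $w$ solves (1). This contradicts $\|w-\bar x\|_1=\beta$. $\square$

## 4 A lower bound for Newton-type methods

Let $F(x)=Mx+q$, where $M$ is positive definite but need not be symmetric. A *Newton query of width $s$* is a system
$$\sum_{l'=1}^s\big(X_{ll'}+Y_{ll'}M+Z_{ll'}M^T\big)d_{l'}=b_l,\qquad l=1,\dots,s,\tag{12}$$
with diagonal matrices $X_{ll'},Y_{ll'},Z_{ll'}$, that is uniquely solvable for every positive definite $M$. The answer consists of all the vectors $d_l$, $Md_l$ and $M^Td_l$.

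A *deterministic Newton-type method* knows $n$ and $q$ and accesses $M$ only through such queries. It chooses each query, and finally an output $\hat x\in\mathbb R^n$, as an arbitrary function of the earlier answers.

Products with $M$ and $M^T$ are queries of width one. So are systems with matrix $D_a+D_bM$, where corresponding entries of the diagonal matrices $D_a,D_b$ have nonnegative product and are not both zero. These include the semi-smooth Newton, smoothing and interior point systems, and (4) in the unknown $d=\tilde yh$. A Levenberg–Marquardt system has width two. With the usual rule for choosing $V_k$ [20], Algorithm 2 makes a bounded number of queries of width one per iteration.

**Theorem 3** *For integers $k,s\ge1$, there are $n=O(s^4k^{14})$ and $q\in\mathbb R^n$ with $\|q\|_\infty\le1$ that have the following property. For every deterministic Newton-type method making at most $k$ queries of width at most $s$, there is a positive definite $M$ with $|M_{ij}|\le3$ such that the solution $x^*$ of (1) and the output $\hat x$ satisfy*
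$$\|x^*\|_1\le1,\qquad r(\hat x)>\frac1{23(k+2)^{3/2}}.$$

The proof hides a chain of inequalities, one link per query. The next lemma keeps the answer to a reweighted system from revealing the newest link. We write $e_i$ for the unit vectors.

**Lemma 6** *Let $t\ge1$ and $1/\alpha\ge2$ be integers, and put $N=t^2\alpha^{-6}$. Let $T\subset\mathbb R^N$ be a subspace of dimension at most $t$, and let $\mathcal W$ be a set of at most $t$ diagonal $N\times N$ matrices. There are an index $i$ and vectors $p,p'\perp T$ such that*
$$\|p-e_i\|_\infty\le2\alpha,\qquad\|p'-e_i\|_\infty\le2\alpha,\qquad p'^TWp=0\quad\text{for all }W\in\mathcal W.$$

*Proof* We use one observation twice. Let $U\subset\mathbb R^\nu$ be a subspace with $\dim U\le t$, and let $\nu\ge t/\beta^2$. The orthogonal projector $\Pi_U$ satisfies $\sum_i\|\Pi_Ue_i\|^2\le t$. Hence, for some $i$, the vector $e_i-\Pi_Ue_i$, which is orthogonal to $U$, lies within distance $\beta$ of $e_i$.

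Divide the coordinates into $t\alpha^{-4}$ groups of size $t\alpha^{-2}$. Apply the observation with $\beta=\alpha$ to the restriction of $T$ to each group $g$. This gives a vector $w_g\perp T$ that is supported in $g$ and lies within $\alpha$ of a unit vector $e_{i(g)}$.

Now apply it with $\beta=\alpha^2$ to the span of the vectors $(w_g^TWw_g)_g$, $W\in\mathcal W$. This gives a group $g_0$ and numbers $\pi_g$ such that
$$|\pi_{g_0}-1|\le\alpha^2,\qquad|\pi_g|\le\alpha^2\ \ (g\ne g_0),\qquad\sum_g\pi_gw_g^TWw_g=0\ \ (W\in\mathcal W).$$
Set
$$i=i(g_0),\qquad p=\sum_g\sqrt{|\pi_g|}\,w_g,\qquad p'=\sum_g\operatorname{sign}(\pi_g)\sqrt{|\pi_g|}\,w_g.$$
The $w_g$ have disjoint supports, so $p'^TWp=0$. The entries of $p-e_i$ and $p'-e_i$ are at most $\alpha+\alpha^2(1+\alpha)$ in absolute value on $g_0$, and at most $\alpha(1+\alpha)$ elsewhere. Both bounds are at most $2\alpha$. $\square$

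*Proof of Theorem 3* Put
$$m=k+2,\qquad t=3s^2m,\qquad\alpha=\frac1{40m^2},\qquad N=t^2\alpha^{-6},\qquad n=3N,\qquad\mu=\frac1{100Nm^2}.$$
Write vectors of $\mathbb R^n$ as $(\xi^+,\xi^-,y)$, and call $\xi=\xi^+-\xi^-$ and $y$ their $\xi$-part and $y$-part. We take
$$M=\mu I+S(A),\qquad S(A)=\begin{pmatrix}0&0&-A^T\\0&0&A^T\\A&-A&0\end{pmatrix},\qquad q=(0,0,\hat q),$$
where $\hat q_1=-8m$ and $\hat q_i=2$ for $i>1$. Since $S(A)$ is skew-symmetric, $M$ is positive definite.

We shall construct $A$ so that $\|x^*\|_1\le23m^{3/2}$ and $r(\hat x)>1$. Dividing $q$, $x^*$ and $\hat x$ by $23m^{3/2}$ then proves the theorem. After padding, the method makes exactly $k$ queries of width $s$. We treat the output as one more query, with solution $d_1=\hat x$, so there are $m-1$ rounds.

*Construction.* Start with $i_1=1$, $v_1=\mathbf 1\in\mathbb R^N$ and $A_1=e_1v_1^T$. Before round $j$ we have distinct indices $i_1,\dots,i_j$, mutually orthogonal vectors $v_1,\dots,v_j$, and a matrix $A_j$ whose rows lie in their span. The vector $v_j$ is orthogonal to the $\xi$-parts of all solution vectors $d_l$ from earlier rounds.

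Consider the query of round $j$. The block matrix $(X_{ll'}+\mu(Y_{ll'}+Z_{ll'}))$ is nonsingular, because $\mu I$ is positive definite. Its inverse again has diagonal blocks. Multiplying (12) by this inverse shows that, for any choice of $A$, the parts $\xi_l,y_l$ of the solution satisfy
$$y_l=b_l'+\sum_{l'}W_{ll'}A\xi_{l'},\tag{13}$$
where the vectors $b_l'$ and the diagonal matrices $W_{ll'}$ do not depend on $A$.

Let $T_j$ be spanned by

- the $y$-parts of the solution vectors from earlier rounds;
- the vectors $b_l'$ and $e_{i_1},\dots,e_{i_j}$;
- the subspaces $W_{ll'}\operatorname{range}(A_j)$.

Its dimension is at most $(s+1+s^2)j\le t$. Lemma 6, applied to $T_j$ and the matrices $W_{ll'}$, gives $i_{j+1}$, $p_j$ and $p_j'$. The index $i_{j+1}$ is new, because $p_j$ vanishes at $i_1,\dots,i_j$.

Answer the query using the matrix $A_j'=A_j-p_jv_j^T$. By (13), the new $y$-parts lie in $T_j+\operatorname{span}\{W_{ll'}p_j\}$. They are therefore orthogonal to $p_j'$.

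Next choose a vertex $v_{j+1}$ of the polytope of vectors in $[-1,1]^N$ that are orthogonal to $v_1,\dots,v_j$ and to all $\xi$-parts so far. These are at most $(s+1)m\le N/2$ equations. Hence at least $N/2$ entries of $v_{j+1}$ equal $\pm1$, and $\|v_{j+1}\|^2\ge N/2$. Set
$$A_{j+1}=A_j'+p_j'v_{j+1}^T,$$
and after the last round put $A=A_m$.

Each rank-one term $pv^T$ added after an answer has $v$ orthogonal to the $\xi$-parts of that answer and $p$ orthogonal to its $y$-parts. Such a term changes neither $Md_l$ nor $M^Td_l$. Since (12) is uniquely solvable, all answers are correct for the final matrix.

*The instance.* For $\xi\in\mathbb R^N$, put $\tau_j=v_j^T\xi$. The bounds of Lemma 6 give
$$\Big\|A\xi-\tau_1e_{i_1}-\sum_{j=1}^{m-1}(\tau_{j+1}-\tau_j)e_{i_{j+1}}\Big\|_\infty\le4m\alpha\|\tau\|_\infty=\frac{\|\tau\|_\infty}{10m}.\tag{14}$$
Taking unit vectors for $\xi$ shows that the entries of $A$, and hence of $M$, are at most $3$ in absolute value. Orthogonality of the $v_j$ gives, for $\theta\in\mathbb R^m$,
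$$\Big\|\sum_j\frac{\theta_jv_j}{\|v_j\|^2}\Big\|^2\le\frac{2m}N\|\theta\|_\infty^2,\qquad\Big\|\sum_j\frac{\theta_jv_j}{\|v_j\|^2}\Big\|_1\le\sqrt{2m}\,\|\theta\|_\infty.\tag{15}$$

Let $\bar\xi=9m\sum_jv_j/\|v_j\|^2$. By (14) and (15),
$$A\bar\xi+\hat q\ge\mathbf 1,\qquad\|\bar\xi\|^2\le162m^3/N\le4.$$
The point $\bar x=(\max\{\bar\xi,0\},\max\{-\bar\xi,0\},0)$ therefore solves the linear complementarity problem with data $(S(A),q)$. Complementarity of $x^*$ and $\bar x$ gives
$$0\ge(x^*-\bar x)^T\big(Mx^*-S(A)\bar x\big)=\mu(x^*-\bar x)^Tx^*.$$
Hence $\|x^*\|\le\|\bar x\|=\|\bar\xi\|$, and $\|x^*\|_1\le\sqrt{486}\,m^{3/2}\le23m^{3/2}$.

*The output.* Let $\xi,y$ now be the parts of $\hat x$. By construction, $\tau_m=0$. Put
$$\gamma=\max\{0,\max_i(-A\xi-\hat q)_i\},\qquad\beta=\gamma+2+\frac{\|\tau\|_\infty}{10m}.$$
Rows $i_1,\dots,i_m$ of (14) give $\tau_1\ge8m-\beta$ and $\tau_j\le\tau_{j+1}+\beta$. Therefore
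$$8m-j\beta\le\tau_j\le(m-j)\beta,\qquad j=1,\dots,m.$$
It follows that $\beta\ge8$ and $\|\tau\|_\infty\le m\beta$. By the definition of $\beta$,
$$\gamma\ge0.9\beta-2\ge\beta/2\ge4,\qquad\|\tau\|_\infty\le2m\gamma.$$
Let $\zeta=\sum_j\tau_jv_j/\|v_j\|^2$ and $w=\bar\xi-\zeta$. Then $A\zeta=A\xi$, and (15) gives $\|w\|_1\le8m^{3/2}\gamma$.

Suppose that $r(\hat x)\le1$. We bound $w^TA^Ty$ from both sides. Since $0<\mu\le1$, the inequality $|\min\{a,b\}|\le1$ implies $|\min\{\mu a,b\}|\le1$. The first two blocks of the residual thus give
$$\|\mu\xi^\pm-\max\{\pm A^Ty,0\}\|_\infty\le1,$$
and so $\|\mu\xi-A^Ty\|_\infty\le2$. Also $w^T\xi=(\bar\xi-\zeta)^T\zeta\le\|\bar\xi\|^2/4\le1$. Hence
$$w^TA^Ty\le1+2\|w\|_1.\tag{16}$$

For the lower bound, write $w^TA^Ty=\sum_iy_i(Aw)_i$ and use the third block of the residual.

- If $y_i>1$, then $\mu y_i+(A\xi+\hat q)_i\le1\le(A\bar\xi+\hat q)_i$. The $i$th term is then at least $\mu y_i^2$.
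- Otherwise $|y_i|\le1$, and the $i$th term is at least $-3\|w\|_1$.

In a row where $\gamma$ is attained, $\mu y_i\ge\gamma-1\ge\gamma/2$, so the first case applies. Comparing with (16), we obtain
$$\frac{\gamma^2}{4\mu}\le1+(3N+2)\|w\|_1\le33Nm^{3/2}\gamma.$$
Thus $\gamma\le132\mu Nm^{3/2}<1$, which contradicts $\gamma\ge4$. $\square$

**Remark 2** The problems in Theorem 3 satisfy (A1) and (A2) with $R=1$, $L=3$ and $H=0$. To reach accuracy $\varepsilon$ they require $\Omega(\varepsilon^{-2/3})$ queries of fixed width, in dimension polynomial in $1/\varepsilon$. By (11), Algorithm 2 started at $x_0=0$ solves them with $O(\varepsilon^{-2/3}\log^{7/3}(1/\varepsilon))$ queries as $\varepsilon\to0$. Hence no deterministic Newton-type method of fixed width has a bound $O(\varepsilon^{-\beta}\operatorname{polylog}(n/\varepsilon))$ with $\beta<2/3$.

## 5 Conclusions

We have given a feasible semi-smooth Newton method that keeps stationarity of accumulation points and superlinear convergence under BD-regularity. On solvable monotone problems with a locally Lipschitz Jacobian, it needs $\tilde O(\varepsilon^{-2/3})$ linear systems, with the solution measured in $\ell_1$ and the residual in $\ell_\infty$. In high dimension this is optimal up to logarithmic factors among deterministic Newton-type methods.

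The lower bound does not cover randomized methods or methods that use the entries of the Jacobian in other ways. The analysis assumes exact arithmetic, and we have not tested the method numerically.
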